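# Exact Sampling in Bounded Polynomial Time from Normalized Quasi-Concave Densities and Their Mixtures, Given Mode and Tail Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact method for generating random vectors with a unimodal (quasi-concave) density on $\mathbb R^d$ is presented. It requires a black box for the normalized density, a ball of radius $r$ on which the density is at least half of a known upper bound, and a tail bound of order $(R/|x|)^{d+\alpha}$. It is proved that, in the real-number model, every run ends after a number of operations polynomial in $d$, $1/\alpha$ and $\log(R/r)$. No log-concavity, smoothness or isoperimetric inequality is assumed. The same is proved for a normalized density lying within a polynomial factor of a sum of polynomially many such functions. Each term needs its own black box and bounds, but its mass may be unknown. Without the normalizing constant, exact sampling is shown to be possible in expected polynomial time and impossible in bounded time.

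## 1. INTRODUCTION

A version of the acceptance tail (AT) method for unimodal and multimodal random variables (rv's) of high dimension is presented. Like the ziggurat algorithm [2], Shmerling's AT method [1] works with layers of the region under the probability density function (pdf). It makes one acceptance test and hands all the rejected probability to a second generator. It has no rejection loop of its own, and it is exact because the pdf integrates to one. Multivariate rv's of high order are the one case that [1] excludes. We show that the principle works there too, at polynomial cost.

A Borel function $g\ge0$ on $\mathbb R^d$ is called *unimodal* if every set $\{g\ge t\}$ is convex. Let $g_1,\dots,g_m$ be unimodal functions such that

$$\frac{M_i}{2}\,\mathbf 1\{|x-c_i|\le r_i\}\ \le\ g_i(x)\ \le\ M_i\min\Big\{1,\Big(\frac{R_i}{|x-c_i|}\Big)^{d+\alpha}\Big\},\qquad(1)$$

where $M_i>0$, $0<r_i\le R_i$ and $0<\alpha\le1$. Let the target $f$ be a Borel function satisfying

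$$g_1+\dots+g_m\ \le\ f\ \le\ \Lambda\,(g_1+\dots+g_m).\qquad(2)$$

We are given the constants in (1) and (2), and black boxes for $f$ and for each $g_i$. The integrals of the $g_i$ are unknown. We write $R/r=\max_iR_i/r_i$. The basic case is $m=\Lambda=1$, in which $f$ is an arbitrary unimodal function with a known ball at its peak and a known tail bound.

If $\int f=1$, an exact sample is obtained at a cost that is polynomial in $d,m,\Lambda,1/\alpha$ and $\log(R/r)$ on every run (Theorem 1). If $\int f$ is unknown, the same holds for the expected cost (Theorem 2). Theorem 3 shows that a bounded cost needs the normalization, that convex level sets cannot be replaced by star-shaped ones, and that the cost must grow linearly with $\Lambda$. Cost is counted in exact real operations.

Section 2 describes the general method. Section 3 treats one convex layer, and Section 4 treats the choice among layers of unknown mass. The generator is assembled in Section 5, and its limits are proved in Section 6.

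The AT principle is a form of the acceptance-complement method of Kronmal and Peterson [3]. Devroye [4] recently used that method to obtain a bounded-time generator for univariate log-concave pdf's with a known mode. He also indicated extensions to univariate unimodal and multimodal pdf's with tail bounds. Greaves [5] used randomized acceptance probabilities, as we do, for the gamma, Poisson and binomial laws. The black-box constructions rest on grids, whose size is exponential in the dimension.

In high dimension, random walks give approximate samples from convex bodies [6], from log-concave pdf's [7], and from some nonconvex sets with good isoperimetry [8]. Chandrasekaran, Deshpande and Vempala [9] showed that isoperimetry breaks down before the unimodal class is reached. For example, in the equal mixture of the uniform laws on concentric balls of radii 1 and 2, a surface of weight about $d2^{-d-1}$ separates two halves of the mass. Göbel, Liu, Manurangsi and Pappik [10] make finite Markov chains exact in expected polynomial time by a rare correction of exponential cost, and they name continuous spaces as a direction for further work. We know of no published exact generator for the class (1), (2) whose cost is polynomial even on average.

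Approximate sampling from this class is easy: cut $f$ into convex layers and apply [6] to each. Exact sampling in bounded time cannot proceed layer by layer, because even a single layer of a normalized unimodal pdf cannot be sampled in that way (Theorem 3(a)). We therefore let every stage make an error, and remove all the errors together in one acceptance test. The test needs an unbiased estimate of the error that is exponentially small *on every run*, which a mixing-time bound does not supply.

Several ingredients are borrowed. Reflection coupling for sampling from convex bodies is due to Bubley, Dyer and Jerrum [11], concave distance functions are used as in Eberle [12], and unbiased estimation from coupled chains goes back to Glynn and Rhee [13]. The product of volume ratios comes from [6]. The chain in Section 4 is of the particle Gibbs type [14], and the task it solves is related to the Bernoulli races of [15], whose running time is unbounded.

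## 2. DESCRIPTION OF THE GENERAL METHOD

We use the usual model of random variate generation. Arithmetic operations and comparisons on real numbers, the functions $\exp$, $\ln$ and $\cos$, the generation of a uniform rv, and a call to a black box each cost one unit. Exponential rv's, Gaussian rv's and uniform points on spheres then have a fixed cost. Unless stated otherwise, the *cost* of a routine is its largest cost over all runs. On null events where a formula is undefined, a routine returns any admissible value.

We need three kinds of routines. Below, $\varphi$ designates an arbitrary bounded measurable function.

An **estimator with bound $b$** of a number $z$ returns an rv with mean $z$ and absolute value at most $b$. Independent runs give estimators of sums and products, whose bounds are the sums and products of the bounds.

A **weighted generator with bound $w$** for a finite measure $\nu$ returns a pair $(X,W)$ with $0\le W\le w$ and $E[W\varphi(X)]=\int\varphi\,d\nu$. Bounds add when measures are added: choose term $i$ with probability $w_i/\sum_j w_j$ and divide its weight by this probability. If $\varphi(x)$ has an estimator with bound $b$ for each $x$, then $\int\varphi\,d\nu$ has one with bound $wb$.

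A **difference generator with factor $\theta$** for two probability measures $\nu,\nu'$ returns a pair $(X,Y)$ such that

$$\int\varphi\,d\nu-\int\varphi\,d\nu'=\theta\,E[\varphi(X)-\varphi(Y)].$$

Sampling both measures gives factor 1. Smaller factors come from the following *selection rule*. Suppose that a random seed determines a finite list of numbers $p_j\ge0$ and pairs $\nu_j,\nu_j'$, and that pair $j$ has a difference generator with a computable factor $\theta_j$. Suppose also that

$$\nu-\nu'=E\sum_jp_j(\nu_j-\nu_j'),\qquad \sum_jp_j\theta_j\le\theta\ \text{ for every seed}.$$

Draw the seed, choose $j$ with probability $p_j\theta_j/\theta$, and run the $j$th generator. With the remaining probability return two equal points. Taking expectations shows that this is a difference generator with factor $\theta$. Only one generator from the list is run, so costs add when the rule is applied recursively.

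Now let $f$ be a pdf, and suppose that

$$f(x)\,dx=\omega q+\nu,\qquad(3)$$

where $q$ is a probability measure that we can sample and $\nu$ has a weighted generator with bound $w\le1$. The constant $\omega$ need not be known. The general method consists of four steps.

1. With probability $1-w$ go to step 4.
2. Run the weighted generator for $\nu$, obtaining $(X,W)$.
3. With probability $W/w$ return $X$ and stop.
4. Return a sample from $q$.

Step 3 returns a point of a set $A$ with probability $\nu(A)$. Step 4 is reached with probability $1-\nu(\mathbb R^d)$, which equals $\omega$ because $\int f=1$. By (3), the output has pdf $f$. The roles in [1] are thus exchanged: the test handles the tail, and the second generator handles the head.

The following lemma is the source of our error estimates.

**Lemma 1.** Let $\mu$ be a measure of mass $Z$ having a weighted generator with bound $w$. Let $P$ be a $\mu$-reversible Markov kernel that can be simulated, and suppose that $P(x,\cdot),P(y,\cdot)$ have a difference generator with factor $\theta$ for all $x,y$. Let $h$ be a computable function with $0\le h\le H$ and $\int h\,d\mu=1$.

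Then the chain started from $h\mu$ has law $\rho\mu$ after $T$ steps, where $\rho=P^Th$. For every $x$, the numbers $\rho(x)$ and $Z\rho(x)-1$ have estimators with bounds $H$ and $wH\theta^T$. Each uses $O(T)$ calls to the given routines.

**Proof.** The first assertion is reversibility. To estimate $\rho(x)$, run $T$ steps from $x$ and evaluate $h$.

Apply the difference generator $T$ times in succession, starting from $(x,y)$. The resulting pair $(X,Y)$ satisfies $\rho(x)-\rho(y)=\theta^TE[h(X)-h(Y)]$, so this difference has an estimator with bound $H\theta^T$. Since $\int\rho\,d\mu=1$,

$$Z\rho(x)-1=\int(\rho(x)-\rho(y))\,\mu(dy),$$

and the weighted generator completes the estimator. Q.E.D.

## 3. THE METHOD FOR ONE CONVEX LAYER

Let $B$ designate the closed unit ball. In this section Lebesgue measure is scaled so that $B$ has volume 1. Let $K$ be a convex Borel set with $B\subseteq K\subseteq R_0B$, and let $\psi:K\to[1,\lambda]$ be Borel. Both are given by black boxes, and $R_0,\lambda\ge4$ are powers of two.

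The gauge $V(x)=\inf\{t>0:x/t\in K\}$ is convex and 1-Lipschitz, and $V(x)\ge|x|/R_0$. For a unit vector $u$, bisect $[0,1]$ down to length at most $\varepsilon$ by testing whether $u/t\in K$. Let $N(u)$ be the upper endpoint, and extend $N$ by positive homogeneity. Then

$$V(x)\le N(x)\le\min\{|x|,\ V(x)+\varepsilon|x|\}.\qquad(4)$$

The *head* of the layer is $K'=\{N\le1\}\subseteq K$. Let $\mu=\psi\mathbf 1_{K'}\,dx$, and let $Z$ designate its mass. Put

$$S_0=(d+1)\ln(2d+2),\quad D=12S_0R_0,\quad \delta=\frac1{36(d+2)D},\quad \gamma=\frac{\delta^3}{D},\quad \ell=\Big\lceil\frac{\ln(D/\delta)}{\gamma}\Big\rceil,$$

and assume that

$$\varepsilon\,(D+\ell\delta)\le\delta^2.\qquad(5)$$

One transition of a chain $P$ from $x\in K'$ is defined as follows.

1. Generate a gamma rv $S$ with shape $d+1$ and set $y=Sx$.
2. Repeat $\ell$ times: generate $\xi$ uniformly in $\delta B$, and replace $y$ by $y+\xi$ with probability $1/(1+e^{N(y+\xi)-N(y)})$.
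3. Generate a standard exponential rv $S'$ and set $x'=y/(N(y)+S')$.
4. Move to $x'$ with probability $\psi(x')/\lambda$. Otherwise stay at $x$.

Let $Q$ designate one repetition of step 2. This is Barker's rule, and it is reversible for $e^{-N(y)}dy$. The substitution $y=sx$ turns $\mathbf 1_{K'}(x)s^de^{-s}\,dx\,ds$ into $\mathbf 1\{s\ge N(y)\}e^{-s}\,dy\,ds$. Steps 1 and 3 are therefore the two conditional laws of one joint measure of $(x,y)$, whose marginals are proportional to $\mathbf 1_{K'}$ and $e^{-N}$. Hence the kernel $P_0$ of steps 1–3 is reversible for Lebesgue measure on $K'$. The measure $\psi(x)\psi(x')P_0(x,dx')\,dx$ is then symmetric, so $P$ is $\mu$-reversible.

Define $\Phi(0)=0$ and $\Phi(r)=\sqrt{r+12\delta}$ for $r>0$. The next lemma gives a coupling that contracts for every seed, as the selection rule requires.

**Lemma 2.** Let $|x|,|y|\le D+(\ell-1)\delta$, and let $r=|x-y|$ satisfy $0<r\le D-12\delta$. From a random seed one can compute $8(d+2)$ pairs $(x_j,y_j)$ and probabilities $p_j$ such that

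- $E\sum_jp_j\varphi(x_j)=Q\varphi(x)$ and $E\sum_jp_j\varphi(y_j)=Q\varphi(y)$;
- $\sum_jp_j\Phi(|x_j-y_j|)\le(1-\gamma)\Phi(r)$ for every seed.

**Proof.** Fix an orthonormal basis of $\mathbb R^d$ whose first vector is $e=(x-y)/r$. The seed is a uniform point on the sphere of radius $\delta$ in $\mathbb R^{d+2}$. Its first $d$ coordinates are uniform in $\delta B$.

Take all $d+2$ cyclic shifts of the seed, give the first coordinate of each shift both signs, and read the first $d$ coordinates in the chosen basis. This gives $2(d+2)$ equally weighted proposals $\xi=te+\zeta$ for $x$, with $\zeta\perp e$. Each is uniform in $\delta B$. For every seed, the average of $t^2$ over the list is $\delta^2/(d+2)$.

Put $b=\sqrt{\delta^2-|\zeta|^2}$. The proposal for $y$ is $t'e+\zeta$, where $t'=t+r$ if $t+r\le b$, and $t'=-t$ otherwise. The map $t\mapsto t'$ preserves the uniform law on $[-b,b]$, so this proposal is also uniform in $\delta B$. When $t+r\le b$, the two proposed points coincide.

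Let $p,p'$ be the two acceptance probabilities. Both points move with probability $\min(p,p')$, only $x$ with probability $(p-p')_+$, only $y$ with probability $(p'-p)_+$, and otherwise neither moves. This defines the list and proves the first assertion.

By (4) and (5), $0\le N-V\le\delta^2$ at all the points involved. Thus $N$ changes by at most $2\delta$ in a move. Since $1/(1+e^z)$ is $\frac14$-Lipschitz and differs from $\frac12-\frac z4$ by at most $|z|^3/48$,

$$\Big|p-\frac12\Big|\le\frac\delta2,\qquad\Big|p-\frac12+\frac{V(x+\xi)-V(x)}4\Big|\le\frac{\delta^2}2.\qquad(6)$$

The corresponding inequalities hold for $p'$. In particular, $\min(p,p')\ge1/3$ and $|p-p'|\le\delta$.

Write $\bar r=r+12\delta$. Fix one shift, so that $\zeta$ is fixed and $t=\pm a$ with $0\le a\le b$. Let $\Delta(t)$ designate the mean change of $\Phi$ over the four outcomes of proposal $t$. We claim that

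$$\Delta(a)+\Delta(-a)\le\bar r^{-3/2}\big((\bar r+13)\delta^3-a^2/9\big).\qquad(7)$$

First suppose that $r-a\le b$. For $t=-a$ the points meet with probability at least $1/3$. In every outcome the distance grows by at most $2\delta$, so $\Phi$ grows by at most $\delta/\sqrt{\bar r}\le\sqrt{\bar r}/12$. The left side of (7) is therefore at most $-\sqrt{\bar r}/6$. This proves (7), because $a\le\bar r$.

Now suppose that $r-a>b$. Then $r>2a$ and both proposals are reflected. If both points move, the new distance is $r+2t$. If exactly one moves, it is

$$\sqrt{(r+t)^2+|\zeta|^2}\le r+t+\min\{\delta,\delta^2/r\}\le r+t+13\delta^2/\bar r.$$

The mean change of the distance is thus at most $t(p+p')+13\delta^3/\bar r$.

We have $\sqrt{\bar r+z}\le\sqrt{\bar r}+z/(2\sqrt{\bar r})$, and for $|z|\le\bar r$ the right side can be lowered by $z^2/(24\bar r^{3/2})$. Using the stronger form when both points move gives

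$$\Delta(t)\le\frac{t(p+p')+13\delta^3/\bar r}{2\sqrt{\bar r}}-\frac{a^2}{18\,\bar r^{3/2}}.$$

Let $v(z)=V(y+\zeta+ze)$. By (6), the sum of $t(p+p')$ over $t=\pm a$ is at most

$$-\frac a4\Big[\big(v(r+a)-v(r-a)\big)-\big(v(a)-v(-a)\big)\Big]+2\delta^3.$$

The bracket is nonnegative because $v$ is convex. This proves (7).

Finally, average (7) over the shifts. We have $\bar r+13\le2D$, and the average of $a^2/9$ is $4D\delta^3$. The mean change of $\Phi$ over the whole list is therefore at most $-D\delta^3\bar r^{-3/2}\le-\gamma\Phi(r)$. Q.E.D.

**Lemma 3.** For all $x,y\in K'$, the laws $P(x,\cdot),P(y,\cdot)$ have a difference generator with factor $1-1/(4\lambda)$. Its cost is polynomial in $d,R_0$ and $\log(1/\varepsilon)$.

**Proof.** Put

$$D_i=\min\{D,\ \delta(1-\gamma)^{-2i}\},\qquad\theta_i(r)=\min\{1,\ \Phi(r)/\sqrt{D_i}\}.$$

We show by induction on $i\le\ell$ that $Q^i(x,\cdot),Q^i(y,\cdot)$ have a difference generator with factor $\theta_i(r)$, where $r=|x-y|$, whenever $|x|,|y|\le D+(\ell-i)\delta$.

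If $r=0$, the two laws are equal. If $\theta_i(r)=1$, simulate both chains. These cases cover $i=0$. In the remaining case $r+12\delta<D$, and Lemma 2 gives, for every seed,

$$\sum_jp_j\theta_{i-1}(|x_j-y_j|)\le(1-\gamma)\Phi(r)/\sqrt{D_{i-1}}\le\theta_i(r).$$

The selection rule completes the induction. A run computes at most $\ell$ lists and simulates at most $2\ell$ steps of $Q$. Note that $D_\ell=D$.

For step 1, take as seed independent uniform rv's $U_1,\dots,U_{d+1}$ and form

$$S^{(j)}=-\sum_i\ln\operatorname{frac}\Big(U_i+\frac j{2d+2}\Big),\qquad0\le j<2d+2.$$

Each $S^{(j)}$ has the required gamma law. For each $i$, exactly one $j$ makes the fractional part smaller than $1/(2d+2)$. Hence at least half of the $S^{(j)}$ are at most $S_0$.

For these values and $x,y\in K'$, the points $S^{(j)}x$ and $S^{(j)}y$ have norm at most $D/12$. Their distance $r$ satisfies $r+12\delta\le D/4$, so $\theta_\ell(r)\le1/2$. For the other values we use factor 1. The selection rule gives factor $3/4$ for steps 1 and 2. Applying step 3 to both returned points gives factor $3/4$ for $P_0$.

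Finally, $P=\lambda^{-1}P_0+(1-\lambda^{-1})P_1$, where $P_1$ uses the acceptance probability $(\psi(x')-1)/(\lambda-1)$ in step 4. Use factor 1 for $P_1$ and apply the selection rule once more. Q.E.D.

We now express the mass of the head through coins. A *coin* is a routine that returns a Bernoulli rv, whose success probability need not be known.

**Lemma 4.** Let $n=\log_2(\lambda R_0^d)$ and $0<\eta<1$. The following routines exist, with costs polynomial in $d,R_0,\lambda,\log(1/\varepsilon)$ and $\log(1/\eta)$.

(a) A weighted generator for $\mu$ with bound $2^n$.

(b) A sampler of a probability measure $\rho\mu$ and, for each $x\in K'$, estimators of $\rho(x)$ and $Z\rho(x)-1$ with bounds $1$ and $\eta$.

(c) Coins with success probabilities $s_1,\dots,s_n$, and an estimator of $\prod_t(1+s_t)-Z$ with bound $4^n\eta$.

**Proof.** Let $\Theta$ be uniform on the unit sphere and $U$ uniform on $(0,1)$. In polar coordinates one sees that $X=U^{1/d}\Theta/N(\Theta)$ has law $h\mu$, where

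$$h(x)=\frac{(N(x)/|x|)^d}{\psi(x)}\in[2^{-n},1].$$

The weight $1/h(X)$ gives (a). Lemmas 1 and 3 give (b), with $T=\lceil4\lambda\ln(2^n/\eta)\rceil$.

For (c) we join Lebesgue measure on $B$ to $\mu$ by measures $\mu_0,\dots,\mu_n$. Put $n'=d\log_2R_0$.

- For $0\le t\le n'$, let $N_t(x)=\max\{N(x),2^{-t/d}|x|\}$, and let $\mu_t$ be Lebesgue measure on $\{N_t\le1\}$.
- For $n'\le t\le n$, let $\psi_t=\min\{\psi,2^{t-n'}\}$ and $\mu_t=\psi_t\mathbf 1_{K'}\,dx$.

The definitions agree at $t=n'$. The function $N_t$ satisfies (4) for the convex set $K\cap2^{t/d}B$, so (a) and (b) apply to every $\mu_t$. Let $Z_t$ and $\rho_t$ designate the corresponding masses and densities. Then $Z_0=1$ and $Z_n=Z$.

Put $\chi_t=(N_{t-1}/N_t)^d-1$ for $1\le t\le n'$, and $\chi_t=\psi_t/\psi_{t-1}-1$ for $t>n'$. Then $0\le\chi_t\le1$ and $Z_t=\int(1+\chi_t)\,d\mu_{t-1}$. For $t\le n'$ this follows from polar coordinates, in which $Z_t=E\,N_t(\Theta)^{-d}$.

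Coin $t$ draws $X$ from $\rho_{t-1}\mu_{t-1}$ and succeeds with probability $\chi_t(X)$. The number

$$e_t=Z_{t-1}(1+s_t)-Z_t=\int\chi_t\,(Z_{t-1}\rho_{t-1}-1)\,d\mu_{t-1}$$

has an estimator with bound $2^n\eta$. Each $1+s_i$ has one with bound 2. The telescoping identity

$$\prod_{t=1}^n(1+s_t)-Z=\sum_{t=1}^ne_t\prod_{i>t}(1+s_i)$$

gives the bound $2^n\eta\sum_t2^{n-t}\le4^n\eta$. Q.E.D.

## 4. SELECTION AMONG LAYERS OF UNKNOWN MASS

In [1] the layers have equal areas, and one of them is chosen by a uniform integer. Here their masses are unknown within an exponential factor, and a walk in $\mathbb R^d$ may need exponential time to pass from one layer to another. Estimated masses would be accurate only with high probability. We use instead a chain on the layer indices, with the property that its current state changes the estimated masses by less than a factor of two on every run.

Let $C_1,\dots,C_J$ be known positive numbers with sum $C$. For each $j$, let $n$ coins with success probabilities $s_{j1},\dots,s_{jn}$ be given, and put $u_j=\prod_t(1+s_{jt})$.

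A state is a pair $z=(j,A)$ with $A\subseteq\{1,\dots,n\}$. For an array $v\in[0,1]^{J\times n}$ define

$$\pi_v(j,A)=C_j\prod_{t\in A}v_{jt},\qquad F(v)=\sum_z\pi_v(z)=\sum_jC_j\prod_t(1+v_{jt}).$$

One transition from $(j,A)$ consists of the following steps.

1. Flip each of the $Jn$ coins $2n$ times. Let $v$ be the array of success frequencies.
2. For each $t\in A$, overwrite the first flip of coin $(j,t)$ by a success. Let $v'$ be the new array of frequencies.
3. Draw the next state from $\pi_{v'}/F(v')$.

Step 3 first draws the index and then decides, one at a time, whether $1,\dots,n$ belong to the subset. All the required probabilities are explicit.

**Lemma 5.** For any values of the $C_j$ and $s_{jt}$, and any $0<\eta<1$, one can generate an index with a law $(G_j)$ such that

$$G_j/C_j\qquad\text{and}\qquad F(s)\,G_j/C_j-u_j$$

have estimators with bounds $2^n/C$ and $2^n\eta$. The sampler and the estimators use a number of flips and operations polynomial in $J,n$ and $\log(1/\eta)$.

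**Proof.** We verify the hypotheses of Lemma 1 for the measure $\pi_s$ and the kernel $\Pi$ just described. For a coin with success probability $p$,

$$p\,\Pr\{1+\mathrm{Bin}(2n-1,p)=i\}=\frac i{2n}\Pr\{\mathrm{Bin}(2n,p)=i\}.$$

Multiplying over the coins shows that, for every state $z$ and array $a$,

$$\pi_s(z)\Pr\{v'=a\mid z\}=\pi_a(z)\Pr\{v=a\}.$$

Hence $\pi_s(z)\Pi(z,z')=E[\pi_v(z)\pi_v(z')/F(v)]$. This is symmetric in $z$ and $z'$, so $\Pi$ is reversible.

For every state and every outcome of the flips, $v'\ge v$. The two arrays differ in at most $n$ entries, by at most $1/(2n)$ in each. Therefore $\pi_{v'}\ge\pi_v$ and

$$F(v')\le\Big(1+\frac1{2n}\Big)^nF(v)\le2F(v).$$

It follows that

$$\pi^*_z=\frac{2\pi_{v'}}{F(v')}-\frac{\pi_v}{F(v)}$$

is always a probability measure. It can be sampled one coordinate at a time, because the probability of a given index and given first $t$ membership decisions is a difference of two explicit products. Now

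$$\Pi(z,\cdot)=\tfrac12E\big[\pi_v/F(v)\big]+\tfrac12E\,\pi^*_z,$$

and the first term does not depend on $z$. Flipping the coins and sampling $\pi_z^*$ and $\pi_{z'}^*$ is thus a difference generator with factor $1/2$.

For fixed $j$, the measure $A\mapsto\prod_{t\in A}s_{jt}$ has mass $u_j$. It has a weighted generator with bound $2^n$: choose $A$ uniformly, flip the coins in $A$, and give weight $2^n$ if all succeed and 0 otherwise. So $\pi_s$ has a weighted generator with bound $2^nC$.

Start the chain at $(j,\emptyset)$ with probability $C_j/C$. This corresponds to $h(j,A)=\mathbf 1\{A=\emptyset\}/C$. Run $\lceil n+\log_2(1/\eta)\rceil$ steps and return the index. By Lemma 1, the final state has law $\rho\pi_s$, where $\rho$ and $F(s)\rho-1$ have estimators with bounds $1/C$ and $\eta$. The assertions follow from

$$\frac{G_j}{C_j}=\sum_A\rho(j,A)\prod_{t\in A}s_{jt},\qquad\frac{F(s)G_j}{C_j}-u_j=\sum_A\big(F(s)\rho(j,A)-1\big)\prod_{t\in A}s_{jt}.$$

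Q.E.D.

## 5. THE MULTIVARIATE UNIMODAL AND MULTIMODAL VERSION OF THE METHOD

Let $f$ satisfy (1) and (2). We do not yet assume that it is normalized. Let $\kappa$ designate the ordinary volume of $B$, and put

$$I=\int f,\qquad I_0=\frac\kappa2\sum_iM_ir_i^d,\qquad I_1=\Lambda\kappa\Big(1+\frac d\alpha\Big)\sum_iM_iR_i^d.$$

The numbers $I_0$ and $I_1$ are the integrals of the explicit lower and upper bounds on $f$ supplied by (1) and (2). Thus $I_0\le I\le I_1$ and $I_1/I_0\le2\Lambda(1+d/\alpha)(R/r)^d$.

Fix an integer $k\ge1$ and choose the parameters as follows.

- Put $\sigma=2^{-k}I_0/(3I_1)$.
- Let $R_0\ge4d^{3/2}$ and $\lambda\ge4\Lambda$ be the least such powers of two, and put $n=\log_2(\lambda R_0^d)$.
- Let $L$ be the least integer with $2^{-L\alpha/(d+\alpha)}\le\sigma$.
- Let $\varepsilon$ be the largest power of $1/2$ for which (5) holds and $\beta:=(1+\varepsilon R_0)^d-1\le2^{-n}\sigma$.
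- Put $\tau=2^{-n-1}\sigma$ and $\eta=\tau/(2\cdot8^n)$.

In this section "polynomial" means polynomial in $d,m,\Lambda,1/\alpha,\log(R/r)$ and $k$. The numbers $n,L,\log(1/\varepsilon)$ and $\log(1/\eta)$ are polynomial.

**Layers.** Put $f_i=fg_i/(g_1+\dots+g_m)$, with $0/0=0$. Then $f=\sum_if_i$ and $g_i\le f_i\le\Lambda g_i$. Define

$$K_{il}=\{g_i\ge2^{-l}M_i\}\quad(1\le l\le L),\qquad g_i^-=\sum_{l=1}^L2^{-l-1}M_i\mathbf 1_{K_{il}}.$$

If $l$ is the least index with $x\in K_{il}$, then

$$2^{-l-1}M_i\le g_i^-(x)\le2^{-l}M_i\le g_i(x)\le2^{1-l}M_i.$$

Hence $\psi_i=f_i/g_i^-$ takes values in $[1,\lambda]$ on $K_{iL}$, and

$$f=\sum_{i,l}2^{-l-1}M_i\,\psi_i\mathbf 1_{K_{il}}+\sum_if_i\mathbf 1_{\mathbb R^d\setminus K_{iL}}.\qquad(8)$$

The convex set $K_{il}$ lies between the balls with centre $c_i$ and radii $r_i$ and $2^LR_i$.

**Setup.** We use the following result of Grötschel, Lovász and Schrijver [16, Theorems 4.3.2, 4.4.4 and 4.6.1]. For a convex body between $B$ and $2^bB$, given by a weak membership oracle, a deterministic algorithm finds in time polynomial in $d$ and $b$ an ellipsoid inside the body whose concentric dilation by $(d+1)\sqrt d$ contains the body. For $d=1$ bisection does the same.

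After translation and scaling, apply this result to the closure of each $K_{il}$. Testing membership in $K_{il}$ is a weak membership oracle for that closure. Halve the ellipsoid, so that it lies in $K_{il}$ itself.

Number the layers $j=1,\dots,J$, where $J=mL$. For layer $j=(i,l)$ we now have an affine map $\mathcal A_j$ and a convex set $K_j$ such that $B\subseteq K_j\subseteq R_0B$ and $\mathcal A_jK_j=K_{il}$. Put

$$C_j=2^{-l-1}M_i\,\kappa\,|\det\mathcal A_j|.$$

With the scaling of Section 3, term $j$ of (8) is the image under $\mathcal A_j$ of $C_j(\psi_i\circ\mathcal A_j)\mathbf 1_{K_j}\,dx$. Its mass is at least $C_j$, so $C=\sum_jC_j\le I_1$.

Apply Lemma 4 to each layer. Let $N_j,K_j',\mu_j,Z_j,\rho_j$ and $s_{jt}$ now designate the objects belonging to layer $j$.

**Generation from the head.** Let $q$ be the law of the output of the following steps.

1. Generate an index $j$ by Lemma 5.
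2. Generate $X$ from $\rho_j\mu_j$ by Lemma 4(b).
3. Return $\mathcal A_jX$.

**Lemma 6.** The decomposition (3) holds for this $q$, with a measure $\nu$ that has a weighted generator with bound $w=2^{-k}I_0$. The setup, the sampler for $q$ and the weighted generator have polynomial cost.

**Proof.** Put $Z=\sum_jC_jZ_j$ and $\omega=(1-\tau)Z$. By (8), $f\,dx-\omega q$ is the sum of three parts. We give each a weighted generator with bound $\sigma I_1=w/3$.

*The part below the lowest layers.* The $i$th term of the second sum in (8) is at most

$$2^{-L}\Lambda M_i\min\{1,(R_i'/|x-c_i|)^{d+\alpha}\},\qquad R_i'=2^{L/(d+\alpha)}R_i.$$

The integrals of these envelopes add up to $2^{-L\alpha/(d+\alpha)}I_1\le\sigma I_1$. The point $c_i+R_i'U_1^{1/d}U_2^{-1/\alpha}\Theta$ has pdf proportional to the $i$th envelope. Its weight is the ratio of the $i$th term to that pdf, which is at most the integral of the envelope.

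*The shells $K_j\setminus K_j'$.* By (4), $1<N_j^d\le1+\beta$ on the shell of layer $j=(i,l)$. Take

$$X=(1+\beta U)^{1/d}\,\Theta/N_j(\Theta),$$

with weight $\beta N_j(\Theta)^{-d}\psi_i(\mathcal A_jX)$ if $X\in K_j$, and weight 0 otherwise. By polar coordinates this is a weighted generator for the shell, with bound $2^n\beta\le\sigma$. Map $X$ by $\mathcal A_j$, multiply the weight by $C_j$, and sum over $j$. The resulting bound is $C\sigma\le\sigma I_1$.

*The heads minus $\omega q$.* Since $\tau-(1-\tau)e=1-(1-\tau)(1+e)$, this part is the sum of the images under $\mathcal A_j$ of

$$\big(\tau-(1-\tau)e_j(x)\big)\,C_j\,\mu_j(dx),\qquad e_j(x)=Z\frac{G_j}{C_j}\rho_j(x)-1.\qquad(9)$$

We split the error into four terms:

$$e_j=\big(Z-F(s)\big)\frac{G_j}{C_j}\rho_j+\Big(F(s)\frac{G_j}{C_j}-u_j\Big)\rho_j+(u_j-Z_j)\rho_j+(Z_j\rho_j-1).$$

By Lemma 4(c), $Z-F(s)=\sum_jC_j(Z_j-u_j)$ has an estimator with bound $4^n\eta C$. By Lemmas 4 and 5, the four terms therefore have estimators with bounds $8^n\eta$, $2^n\eta$, $4^n\eta$ and $\eta$. The sum of these bounds is at most $2\cdot8^n\eta=\tau$.

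Substituting the resulting estimator for $e_j(x)$ in (9) gives an unbiased estimator of the first factor that always lies in $[0,2\tau]$. In particular, (9) is a positive measure. Combining this estimator with Lemma 4(a) gives a weighted generator with total bound $2\tau\cdot2^nC\le\sigma I_1$.

Each routine above makes polynomially many calls to the routines of Lemmas 4 and 5, and each coin flip in Lemma 5 is a call to a routine of Lemma 4. All costs are therefore polynomial. Q.E.D.

**Theorem 1.** Let $f$ be a pdf on $\mathbb R^d$ satisfying (1) and (2) with unimodal $g_1,\dots,g_m$. Suppose that the constants in (1), (2) and black boxes for $f,g_1,\dots,g_m$ are given. In the model of Section 2, one algorithm returns an rv whose pdf is exactly $f$, at a cost bounded on every run by a fixed polynomial in

$$d,\quad m,\quad\Lambda,\quad1/\alpha,\quad\log(R/r).$$

This bound includes the setup. For any integer $k\ge1$, at a cost also polynomial in $k$, the probability that the acceptance test is executed can be made at most $2^{-k}$.

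**Proof.** Since $I_0\le I=1$, Lemma 6 gives $w\le2^{-k}$. Apply the general method of Section 2. Its steps 2 and 3 are executed with probability $w$. For the first assertion take $k=1$. Q.E.D.

Without the normalization, we add a rare expensive step, in the spirit of [10].

**Theorem 2.** Under the assumptions of Theorem 1, but with $I=\int f$ unknown, an rv whose pdf is exactly $f/I$ can be generated at an expected cost polynomial in $d,m,\Lambda,1/\alpha$ and $\log(R/r)$.

**Proof.** Let $f_-\le f\le f_+$ be the explicit bounds with integrals $I_0$ and $I_1$. Generate $Y$ with pdf $f/I$ by ordinary rejection from $f_+$, and declare success with probability $f_-(Y)/f(Y)$. This coin succeeds with probability $I_0/I$ and uses at most $I_1/I_0$ rejection trials on average.

Apply Lemma 6 with $k=\lceil\log_2(I_1/I_0)\rceil$. With probability $2^{-k}$, generate $(X,W)$ and flip the coin. If the coin succeeds, return $X$ with probability $W/w$. In all other cases return a sample from $q$.

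The first exit contributes $2^{-k}(I_0/I)\,\nu/w=\nu/I$ to the output law. By (3), the second has probability $\omega/I$, so the output has pdf $f/I$. The expected number of rejection trials is at most $2^{-k}I_1/I_0\le1$. Q.E.D.

### Examples

Let $f$ be a unimodal pdf with a known mode $c$, supported within distance $R$ of $c$. If $f(x)\ge f(c)(1-b|x-c|)$ for a known $b>0$, then (1) holds with $M=f(c)$, $\alpha=1$ and $r=\min\{R,1/(2b)\}$. The cost depends on $bR$ only through its logarithm, so exponentially narrow peaks are allowed.

Let $K_1,\dots,K_m$ be convex bodies with membership tests and known inner and outer balls, and suppose that only the volume $v$ of their union is known. The uniform pdf on the union satisfies (2) with $g_i=\mathbf 1_{K_i}/(mv)$ and $\Lambda=m$. The bodies may overlap or lie arbitrarily far apart.

## 6. LIMITS OF THE METHOD

**Theorem 3.** Let $d\ge2$. The following statements hold even if only black-box calls are charged.

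(a) No algorithm with a bounded number of evaluations of $\mathbf 1_K$ samples exactly uniformly from every convex $K$ with $\frac12B\subseteq K\subseteq B$. This remains true if it evaluates instead a normalized unimodal pdf, supported in $2B$, whose highest level set is $K$.

(b) Let $d$ be divisible by 4. Suppose that the level sets of a pdf $f=g_1$ satisfying (1) are only required to be star-shaped about $c_1$. Then any exact algorithm needs $\Omega(2^{d/4})$ evaluations on average for some such $f$ with $\alpha=1$ and $R/r=64\sqrt d$.

(c) Under the assumptions of Theorem 1, with $m=1$ and $\Lambda\ge2$ an integer, any exact algorithm needs $\Omega(\Lambda)$ evaluations on average for some $f$.

**Proof.** (a) We use the polynomial method for decision trees [17]. Suppose that $T$ evaluations suffice. Choose $T+1$ disjoint caps of $B$ that miss $\frac12B$, and $T+1$ disjoint caps of $2B$ that miss $B$, all of the same small volume $v$.

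For $S\subseteq\{0,\dots,T\}$, obtain $K_S$ from $B$ by removing the caps indexed by $S$. Obtain $K_S^*$ from $2B$ by removing the caps not indexed by $S$. The function $\mathbf 1_{K_S}+\mathbf 1_{K_S^*}$ is unimodal, and its integral does not depend on $S$.

An evaluation of this function or of $\mathbf 1_{K_S}$ depends on at most one of the bits $\mathbf 1\{i\in S\}$. Once its random numbers are fixed, the algorithm is a decision tree of depth at most $T$ in these bits. The probability that its output lies in $\frac12B$ is therefore a multilinear polynomial of degree at most $T$.

That probability must equal $2^{-d}\kappa/(\kappa-v|S|)$. In the multilinear expansion of this function, the coefficient of the product of all $T+1$ bits is its $(T+1)$th finite difference in $|S|$. This is positive, since all derivatives of $1/(\kappa-vt)$ are positive on $[0,T+1]$. We have a contradiction.

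For (b) and (c) we use a common argument. Suppose that pdf's $f_S$ agree with one fixed function $f_*$ outside sets $E_S$, and that $\int_{E_S}f_S\ge1/2$. Suppose also that, for random $S$, each point lies in $E_S$ with probability at most $p$.

Let an exact algorithm make at most $T$ evaluations on average for every $S$. With probability at least $1/4$ it returns a point of $E_S$ within $4T$ evaluations. On this event, the run on $f_*$ with the same random numbers, limited to $4T$ evaluations, queries or returns a point of $E_S$. That run does not depend on $S$. Hence $(4T+1)p\ge1/4$.

(b) For $A\subseteq\{1,\dots,d\}$, let $Q_A$ be the box defined by $|x_i|\le64$ for $i\in A$ and $|x_i|\le1$ otherwise. Let $Q_*$ be the union of the $Q_A$ with $|A|=d/4$. For a uniformly random set $S$ of size $d/2$, let $f_S$ be the uniform pdf on the star-shaped set $Q_*\cup Q_S$. Its height does not depend on $S$, and (1) holds with $c_1=0$, $r=1$ and $R=64\sqrt d$.

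The volume of $Q_*$ is at most $2^{7d/2}$, and that of $Q_S$ is $2^{4d}$. So $E_S=Q_S\setminus Q_*$ carries at least half of the mass. A point of $E_S$ has more than $d/4$ coordinates exceeding 1 in absolute value, and all their indices lie in $S$. We may therefore take $p=2^{-d/4}$.

(c) Divide the unit cube into $\Lambda-1$ disjoint equal slabs, and let $E_S$ be a random one. On the cube put $g_1=1/2$ and $f_S=\frac12\big(1+(\Lambda-1)\mathbf 1_{E_S}\big)$, and let both vanish elsewhere. Then (2) holds and $p=1/(\Lambda-1)$. Q.E.D.

The pdf's in (b) are nonincreasing in each $|x_i|$, so that bound also covers the orthounimodal class studied in [18]. The pdf's in (c) are themselves unimodal. Letting $\Lambda$ grow shows that some knowledge of the location of the peak is indispensable.

## CONCLUDING REMARKS

1. For the class (1), (2), the normalizing constant separates bounded from unbounded running time. It is used only once, to identify the probability of reaching step 4 of the general method. The masses of the individual layers and modes are never needed.
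2. The polynomial in Theorem 1 has a large degree, which we have not tried to reduce. The generator has not been implemented. No claim is made about its practical speed or about exactness in finite precision.
3. Lemma 5 uses no geometry. The method applies to any finite sum of measures whose terms have the routines of Lemma 4.
4. We leave open whether the degree can be brought close to that of approximate samplers, and whether separate black boxes for the terms of a mixture are necessary.

## References

- [1] E. Shmerling, "Acceptance tail method for sampling from unimodal distributions", MCQMC 2018.
- [2] G. Marsaglia and W.W. Tsang, "The ziggurat method for generating random variables", Journal of Statistical Software 5(8) (2000).
- [3] R.A. Kronmal and A.V. Peterson, "A variant of the acceptance-rejection method for computer generation of random variables", Journal of the American Statistical Association 76, 446–451 (1981).
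- [4] L. Devroye, "The acceptance-complement method revisited", arXiv:2607.21275 (2026).
- [5] D. Greaves, "Extended one-liners for the gamma, Poisson, and binomial distributions", arXiv:2609.11539 (2026).
- [6] M. Dyer, A. Frieze and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies", Journal of the ACM 38, 1–17 (1991).
- [7] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms", Random Structures and Algorithms 30, 307–358 (2007).
- [8] S. Vempala and A. Wibisono, "The geometry of efficient nonconvex sampling", arXiv:2603.25622 (2026).
- [9] K. Chandrasekaran, A. Deshpande and S. Vempala, "Sampling s-concave functions: the limit of convexity based isoperimetry", APPROX-RANDOM (2009).
- [10] A. Göbel, J. Liu, P. Manurangsi and M. Pappik, "Perfect sampling from rapidly mixing Markov chains", arXiv:2410.00882 (2024).
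- [11] R. Bubley, M. Dyer and M. Jerrum, "An elementary analysis of a procedure for sampling points in a convex body", Random Structures and Algorithms 12, 213–235 (1998).
- [12] A. Eberle, "Reflection couplings and contraction rates for diffusions", Probability Theory and Related Fields 166, 851–886 (2016).
- [13] P.W. Glynn and C.-H. Rhee, "Exact estimation for Markov chain equilibrium expectations", Journal of Applied Probability 51A, 377–389 (2014).
- [14] C. Andrieu, A. Doucet and R. Holenstein, "Particle Markov chain Monte Carlo methods", Journal of the Royal Statistical Society B 72, 269–342 (2010).
- [15] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design", STOC (2017).
- [16] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer-Verlag, Berlin, 1988), Ch. 4.
- [17] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials", Computational Complexity 4, 301–313 (1994).
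- [18] L. Devroye, "Random variate generation for multivariate unimodal densities", ACM Transactions on Modeling and Computer Simulation 7, 447–477 (1997).
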